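\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rr}{rr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On Fractional Variational Problems\\ which Can Be Gauged in Finite Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which Lagrangians with Caputo derivatives can be made gauge invariant by a finite formula. The formula may nest any number of smooth functions and of fractional integrals and derivatives of arbitrary orders. Such a coupling to a connection exists if and only if the gauge algebra acts solvably on the components whose fractional derivatives occur. Thus fractional electrodynamics with charged matter exists in finite terms, while fractional chromodynamics does not. Neither does a generally covariant theory of gravity with a fractional kinetic term. The proof adapts the rank method for arithmetic circuits of bounded depth.
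\end{abstract}

\section{Introduction}

The second theorem of \citet{Noether} concerns actions whose symmetries depend on arbitrary functions. Its principal applications are the electrodynamics of charged matter, the non-abelian theories of \citet{YM}, and general relativity. \citet{Utiyama} explained why such actions are plentiful. If a Lagrangian is invariant under the constant transformations of a Lie group, it becomes invariant under local ones once each derivative $\partial_i$ is replaced by $\partial_i+B_i$, where $B$ is a connection. This procedure, called gauging, works for every group and produces an explicit formula.

Fractional calculus (\citet{Samko}) entered the calculus of variations with the work of \citet{Riewe} on nonconservative forces. \citet{Malinowska} proved the second Noether theorem for Lagrangians with Caputo derivatives. Her paper recalls the three applications above, but its transformations do not depend on the fields, and its example is the free electromagnetic field. Other abelian models are due to \citet{Lazo} and \citet{LaNave}, and \citet{Herrmann} coupled a fractional Dirac field to an abelian potential to first order in the charge. \citet{Calcagni} inserted fractional derivatives into the Einstein--Hilbert action, at the cost of ordinary diffeomorphism invariance.

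The familiar difficulty is that fractional derivatives violate the Leibniz rule (\citet{Tarasov}). This defeats the substitution of Utiyama, but it does not exclude a more elaborate formula. Exact invariance can in fact be obtained for every group, by inserting path-ordered exponentials (\citet{Mandelstam,Terning}) or by taking fractional powers of covariant operators (\citet{CR}). These objects, however, are defined by infinite series, or through differential equations whose coefficients are the unknown fields. It is natural to ask whether the operations of fractional calculus, applied finitely many times, can do the same.

We answer this question. A functional is said to be \emph{in finite terms} if it is built from the fields by finitely many smooth functions and linear operators of finite order, such as left and right fractional integrals and derivatives (Definition~\ref{def:finite}). There is no bound on the orders or on the depth of nesting, and coefficients may depend on the point. We prove the following.
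\begin{itemize}
\item An invariant Lagrangian with Caputo derivatives can be gauged in finite terms if and only if the gauge algebra acts solvably on the components whose fractional derivatives occur (Theorem~\ref{th:matter}).
\item The fractional electromagnetic action of \citet{Malinowska}, with potentials in a Lie algebra $\g$, has a Yang--Mills completion in finite terms if and only if $\g$ is solvable (Theorem~\ref{th:YM}). For a compact group this means abelian.
\item In dimension at least three, no generally covariant action in finite terms has a fractional kinetic term at the flat metric (Theorem~\ref{th:gravity}).
\end{itemize}
The negative statements have a common cause. If a field consists of two pieces separated by vacuum, an invariant functional in finite terms cannot detect a rotation of one piece by a semisimple group (Theorem~\ref{th:decoupling}).

For integrals of integer order, the link between solvability and integration by quadratures is classical. It appears in differential Galois theory (\citet{Liouville,Kolchin}), in the theory of cascades of control systems (\citet{WN,Krener}), and recently in the study of layered sequence models (\citet{Heo}). Those impossibility arguments do not apply here. A fractional integral has no finite-dimensional state space. Nor does it preserve solvability of the Galois group: one fractional integral of $x^{b-1}(1-x)^{-a}$ already gives the Gauss hypergeometric function, up to a power of $x$.

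We use instead two ideas from computational complexity. The first is the encoding of formulas by products of commutators (\citet{Barrington,BC}). The second is the rank method of \citet{NW}, in the unbalanced form by which \citet{LST} proved lower bounds for circuits of bounded depth. Steps 1 and 2 of the proof of Theorem~\ref{th:key}, and the case distinction in Step 6, follow the latter paper. What we add is that gauge invariance forces a nonlocal action to compute ordered products of any length, whereas the variations of a functional in finite terms behave like circuits of bounded depth. No result from complexity theory is assumed.

Section~\ref{sec:frac} fixes the notation and defines functionals in finite terms. Section~\ref{sec:main} contains the theorem on ordered products (Subsection~\ref{sub:products}) and its consequences for gauge fields (Subsection~\ref{sub:gauge}) and gravitation (Subsection~\ref{sub:gravity}). In Section~\ref{sec:ex} we treat a charged scalar field, and show that fractional calculus does not solve the general linear equation of second order.

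\section{Fractional Derivatives}\label{sec:frac}

Let $\Omega=[a_0,b_0]\times\cdots\times[a_m,b_m]$. A \emph{test function} is a smooth function with compact support in the interior of $\Omega$. When one coordinate is singled out we write $x=(x_i,x')$. The left and right Riemann--Liouville integrals of order $\beta>0$ are
\begin{align*}
{}_{a_i}I_{x_i}^{\beta}f(x)&=\frac1{\Gamma(\beta)}\int_{a_i}^{x_i}(x_i-y)^{\beta-1}f(y,x')\,dy,\\
{}_{x_i}I_{b_i}^{\beta}f(x)&=\frac1{\Gamma(\beta)}\int_{x_i}^{b_i}(y-x_i)^{\beta-1}f(y,x')\,dy.
\end{align*}
Order zero means the identity. Riemann--Liouville and Caputo derivatives of all orders are compositions of these integrals with ordinary derivatives. For fixed $\alpha_0,\ldots,\alpha_m\in(0,1]$ we abbreviate
\[
I_i={}_{a_i}I_{x_i}^{1-\alpha_i},\qquad D_i={}^{C}_{a_i}D_{x_i}^{\alpha_i}=I_i\partial_i .
\]
If $\alpha_i<1$ and the test function $f$ vanishes near $x$, integration by parts gives
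\begin{equation}\label{eq:tail}
D_if(x)=\frac1{\Gamma(-\alpha_i)}\int_{a_i}^{x_i}(x_i-y)^{-1-\alpha_i}f(y,x')\,dy,
\qquad\text{where }\Gamma(-\alpha_i)<0 .
\end{equation}

Fractional operators create singularities at the boundary, so we need weighted spaces in order to iterate them. Let $Q=\prod_i(a_i,b_i)$ be any bounded open box, of dimension $q\ge0$. Put
\[
s_i=\log\frac{x_i-a_i}{b_i-x_i},\qquad
\rho_i=\frac{(x_i-a_i)(b_i-x_i)}{(b_i-a_i)^2},\qquad \rho=\prod_i\rho_i .
\]
The coordinates $s$ identify $Q$ with $\R^q$. We have $\frac14e^{-|s_i|}\le\rho_i\le e^{-|s_i|}$, and every $s$-derivative of a power of $\rho_i$ is bounded by a multiple of that power. For $\gamma\ge0$ let $\E_\gamma(Q)$ be the Fr\'echet space of smooth functions on $Q$ for which all the norms
\[
\|f\|_{\gamma,k}=\max_{|\mu|\le k}\,\sup_Q\,\rho^\gamma|\partial_s^\mu f|,\qquad k=0,1,\ldots,
\]
are finite. Functions smooth on the closed box belong to $\E_0(Q)$. If $q=0$, then $Q$ is a point and $\E_\gamma(Q)=\R$. Following \citet{Hamilton}, we call a linear operator $T:\E_\gamma(Q)\to\E_{\gamma'}(Q')$ \emph{tame} if, for some $r$,
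\[
\|Tf\|_{\gamma',k}\le C_k\|f\|_{\gamma,k+r}\quad\text{for all }k .
\]

\begin{lemma}\label{lem:tame}
The derivative $\partial_i:\E_\gamma\to\E_{\gamma+1}$ is tame, and so is the addition of a dummy variable. For $0\le\gamma<1$ the following are tame from $\E_\gamma$ to $\E_\gamma$: integration over one variable, the left and right Riemann--Liouville integrals, and the Riesz potentials $\int_Q|x-y|^{\beta-q}f(y)\,dy$ with $0<\beta<q$.
\end{lemma}

\begin{proof}
Only the last two assertions need an argument. After rescaling, $Q=(0,1)^q$ and $dx_i=\rho_i\,ds_i$. Let $\sigma$ be the $s$-coordinates of the integration variable $y$, and take $s-\sigma$ as a new integration variable. In the directions of integration, $\partial_{s_i}$ then acts under the integral sign as $\partial_{s_i}+\partial_{\sigma_i}$. Since
\[
(\partial_{s_i}+\partial_{\sigma_i})(x_i-y_i)=(1-x_i-y_i)(x_i-y_i)
\]
and the kernel is homogeneous in $x-y$, all such derivatives of the kernel are bounded by multiples of the kernel. The same holds for the Jacobian. Hence $|\partial_s^\mu Tf|\le C\|f\|_{\gamma,|\mu|}T(\rho^{-\gamma})$. Finally, $T(\rho^{-\gamma})\le C\rho^{-\gamma}$ follows from
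\[
\int_0^x(x-y)^{\beta-1}y^{-\gamma}(1-y)^{-\gamma}dy\le Cx^{\beta-\gamma}(1-x)^{-\gamma},
\]
from its mirror image, and from $|x-y|^{\beta-q}\le\prod_i|x_i-y_i|^{\beta/q-1}$.
\end{proof}

A \emph{field} $u$ is a smooth function on $\Omega$ with values in a fixed finite-dimensional real vector space. Let $\U$ be a set of fields, open in the $C^\infty$ topology. A map $u\mapsto w[u]$ \emph{has weight} $\gamma$ if it is a smooth map $\U\to\E_\gamma(Q)$, that is, if all its iterated directional derivatives $\delta^kw(u)[v_1,\ldots,v_k]$ exist and are continuous.

\begin{definition}\label{def:finite}
Expressions are the maps obtained by finitely many applications of the following rules.
\begin{itemize}
\item[(i)] The components of $u$, and fixed functions in any $\E_\gamma(Q)$, are expressions.
\item[(ii)] Let $w^1,\ldots,w^l$ be expressions on the same box. Then $\Psi(w^1,\ldots,w^l)$ is an expression for every polynomial $\Psi$. If the $w^j$ have weight $0$, then $\Psi$ may be any function that is smooth near the closure of the range of $(w^1[u],\ldots,w^l[u])$ for each $u\in\U$.
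\item[(iii)] If $T$ is a tame operator on $\E_\gamma(Q)$ and the expression $w$ has a weight smaller than $\gamma$, then $Tw$ is an expression.
\end{itemize}
A functional $\J:\U\to\R$ is in finite terms if it is an expression on the box of dimension zero.
\end{definition}

\begin{remark}
Every expression has a weight, since each rule preserves smoothness. By Lemma~\ref{lem:tame}, any expression may be differentiated. It may be integrated, to any order, as soon as it has a weight less than $1$, which is the integrability condition for $\rho^{-\gamma}$. The expressions $\partial_iu$ and $D_iu$ have weight $0$. Hence the actions
\[
\int_\Omega L(x,u,D_0u,\ldots,D_mu)\,dx
\]
of \citet{Malinowska}, with $L$ smooth, are in finite terms. So are nested and multiple integrals such as $\int_\Omega u\,D_0\bigl(u\,e^{D_1u}\bigr)dx$ and $\int_\Omega\int_\Omega L(x,y,D_0u(x),u(y))\,dx\,dy$. Complex-valued expressions are understood through their real and imaginary parts.
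\end{remark}

\section{Main Results}\label{sec:main}

For a finite-dimensional Lie algebra $\h$ put $\h^{(0)}=\h$ and $\h^{(j+1)}=[\h^{(j)},\h^{(j)}]$. This series stabilizes at an ideal $\h^{(\infty)}$. It is zero exactly when $\h$ is solvable, and it equals $\h$ when $\h$ is semisimple.

\subsection{Ordered Products}\label{sub:products}

The following theorem says that a functional in finite terms cannot multiply arbitrarily many matrices, unless only a solvable quotient of their group matters.

\begin{theorem}\label{th:key}
Let $\J:\U\to\R$ be in finite terms and $u\in\U$. Let $\Phi$ be a smooth function near the identity of a matrix Lie group with Lie algebra $\h$. Suppose that for every $n$ and all $Y_1,\ldots,Y_n\in\h$ there are smooth curves of fields $v_1(t),\ldots,v_n(t)$ with $v_i(0)=0$ such that
\begin{equation}\label{eq:product}
\J\bigl(u+v_1(t_1)+\cdots+v_n(t_n)\bigr)=\Phi\bigl(e^{t_1Y_1}\cdots e^{t_nY_n}\bigr)
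\end{equation}
for all sufficiently small $t_1,\ldots,t_n$, and
\begin{equation}\label{eq:growth}
\|v_i'(0)\|_{C^k(\Omega)}\le C_k\,n^{k+3}|Y_i|\quad\text{for all }k,
\end{equation}
with $C_k$ independent of $n$ and of the $Y_i$. Then the differential $d\Phi$ at the identity vanishes on $\h^{(\infty)}$.
\end{theorem}

\begin{proof}
We regard a high variation of $\J$ as a matrix. Identity \eqref{eq:product} will make its rank large, and Definition~\ref{def:finite} will place it very close to a matrix of small rank.

Let $K$ and $\tau$ be positive integers, to be chosen in Step 7, and put
\[
d=2^\tau,\qquad \kappa=4\tau+3 .
\]
Take $X_1,\ldots,X_d\in\h$. Call an interval \emph{dyadic} if it arises from $\{1,\ldots,d\}$ by repeated halving. Put $X_{\{k\}}=X_k$, and $X_S=[X_{S'},X_{S''}]$ for a dyadic interval $S$ with halves $S',S''$. The brackets $X=X_{\{1,\ldots,d\}}$ span $\h^{(\tau)}\supset\h^{(\infty)}$, so it suffices to prove $d\Phi(X)=0$. Below, $N$ is a large parameter. Constants $C$ may depend on everything except $N$, the point $x$ and the indices $z$.

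\medskip
\emph{Step 1: relative rank.}
For integers $j,l\ge0$, not both zero,
\[
|j\sqrt2-l|=\frac{|2j^2-l^2|}{j\sqrt2+l}>\frac1{2(j+l)} .
\]
Fix a rational $\theta\in(1,2)$ so close to $\sqrt2$ that $|j\theta-l|\ge1/(2(j+l))$ whenever $1\le j+l\le d$. Put $e_0=0$ and $e_k=e_{k-1}+\omega_k$, where $\omega_k=-1$ if $e_{k-1}\ge1$ and $\omega_k=\theta$ otherwise. Then $0\le e_k<3$. Let $N=2^\nu$, where $\nu\ge2$ and $\theta\nu$ are integers. Let $Z_k$ be the set of binary words of length $|\omega_k|\nu$, so that $|Z_k|=N^{|\omega_k|}$.

For a nonempty $S\subset\{1,\ldots,d\}$, a \emph{matrix of type $S$} is a real function $R$ of $z=(z_k)_{k\in S}$, $z_k\in Z_k$. Its rows are indexed by the $z_k$ with $\omega_k>0$, and its columns by those with $\omega_k<0$. Its relative rank is
\[
\rr R=\rank R\cdot\prod_{k\in S}|Z_k|^{-1/2}.
\]
Relative rank is subadditive. The product of matrices of disjoint types, taken as functions of $z$, is their Kronecker product, and relative rank is multiplicative on it. The rank is at most the number of rows and at most the number of columns, so
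\begin{equation}\label{eq:imbalance}
\rr R\le N^{-\frac12|\sum_{k\in S}\omega_k|}\le N^{-1/(4|S|)}\le1
\end{equation}
for every matrix of type $S$.

\medskip
\emph{Step 2: a matrix of large rank.}
Start with the empty word and read $z_1,\ldots,z_d$ in turn. If $\omega_k>0$, append $z_k$ to the current word. If $\omega_k<0$, test whether the last $\nu$ letters form the word $z_k$, and delete them. Put $P(z)=1$ if all tests succeed and $P(z)=0$ otherwise.

The deleted letters occupy distinct, predetermined positions in the appended words. Hence every row of $P$ contains exactly one entry $1$, and every column contains at least one. Thus $P$ has an identity submatrix that uses all its columns. The size of this submatrix is at most $N^d$, and
\begin{equation}\label{eq:large}
\rr P=N^{-e_d/2}\ge N^{-3/2}.
\end{equation}
After stage $k$ the current word has $N^{e_k}\le N^3$ possible values. Let $H_k(z_k)$ be the zero-one matrix of the transitions permitted at stage $k$. Then $P(z)$ is the sum of the entries of the row vector $H_1(z_1)\cdots H_d(z_d)$.

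\medskip
\emph{Step 3: $P$ as a variation of $\J$.}
We compute in commuting variables $\eps_1,\ldots,\eps_d$ modulo their squares, and write $\eps_S=\prod_{k\in S}\eps_k$. An \emph{elementary factor} is
\[
\exp\bigl(\eps_k\lambda(z_k)X_k\bigr)=1+\eps_k\lambda(z_k)X_k,\qquad \lambda:Z_k\to\{0,1,-1\}.
\]
Let $S$ be a dyadic interval of length $2^j$, and let $f(z)$ be an entry of $\prod_{k\in S}H_k(z_k)$. We claim that $1+\eps_Sf(z)X_S$ is, identically in $z$, a product of at most $(4N^3)^j$ elementary factors.

This is clear for $j=0$. For $j>0$, the entry $f$ is a sum of at most $N^3$ terms $f'f''$, where $f'$ and $f''$ are entries belonging to the two halves. With $Y'=\eps_{S'}f'X_{S'}$ and $Y''=\eps_{S''}f''X_{S''}$ we have
\[
(1+Y')(1+Y'')(1+Y')^{-1}(1+Y'')^{-1}=1+\eps_Sf'f''X_S .
\]
Multiplying such matrices adds the coefficients of $\eps_SX_S$, and the inverse of an elementary factor is elementary. The claim follows.

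Since $N^3(4N^3)^\tau\le N^\kappa$, we obtain
\[
1+\eps_1\cdots\eps_d\,P(z)X=\prod_{i=1}^n\exp\bigl(\eps_{k(i)}\lambda_i(z_{k(i)})X_{k(i)}\bigr),\qquad n\le N^\kappa,
\]
where $n$, the indices $k(i)$ and the functions $\lambda_i$ do not depend on $z$. Apply \eqref{eq:product} with $Y_i=X_{k(i)}$ and $t_i=\eps_{k(i)}\lambda_i(z_{k(i)})$, and take $\partial_{\eps_1}\cdots\partial_{\eps_d}$ at zero. This derivative sees Taylor series only modulo the $\eps_k^2$. On the right we may extend $\Phi$ smoothly to nearby matrices. On the left each $v_i(t_i)$ depends on a single $\eps_k$. Therefore
\begin{equation}\label{eq:variation}
\delta^d\J(u)[U_1(z_1),\ldots,U_d(z_d)]=d\Phi(X)\,P(z),\qquad
U_k(z_k)=\sum_{i:\,k(i)=k}\lambda_i(z_k)\,v_i'(0).
\end{equation}
By \eqref{eq:growth},
\begin{equation}\label{eq:U}
\|U_k(z_k)\|_{C^l(\Omega)}\le C_lN^{\kappa(l+4)}\quad\text{for all }l .
\end{equation}

For an expression $w$ and a nonempty set $S$ put
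\[
w_S(z)=\delta^{|S|}w(u)[U_k(z_k):k\in S].
\]
Evaluating at a point $x$ gives a matrix of type $S$, denoted by $w_S|_x$. Clearly $(Tw)_S=T(w_S)$. For $w=\Psi(w^1,\ldots,w^l)$ the chain rule gives
\begin{equation}\label{eq:chain}
w_S=\sum_{\{S_1,\ldots,S_p\}}\ \sum_{j_1,\ldots,j_p}
(\partial_{j_1}\cdots\partial_{j_p}\Psi)(w^1[u],\ldots,w^l[u])\;w^{j_1}_{S_1}\cdots w^{j_p}_{S_p},
\end{equation}
where the first sum runs over the partitions of $S$. Neither the number of terms nor the coefficients depend on $N$ or $z$.

\medskip
\emph{Step 4: bounds on derivatives.}
We claim that if the expression $w$ has weight $\gamma_0$, then there is a number $E$ such that
\begin{equation}\label{eq:freq}
\|w_S(z)\|_{\gamma,k}\le C_{\gamma,k}N^{E+\kappa k}\quad\text{for all }\gamma>\gamma_0\text{ and all }k,S,z .
\end{equation}
We use induction on the construction of $w$. First, \eqref{eq:freq} holds for one sufficiently large value $\gamma=\gamma_*$. For rule (i) this follows from \eqref{eq:U}. For rule (ii) it follows from \eqref{eq:chain} and the Leibniz rule, each coefficient being a fixed element of some $\E_\gamma$. For rule (iii) it follows from tameness, with $E$ increased by $\kappa r$.

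Next, $\delta^{|S|}w(u)$ is a continuous multilinear map into $\E_{\gamma_0}$. So \eqref{eq:U} gives $\|w_S(z)\|_{\gamma_0,0}\le CN^E$, after increasing $E$. Apply the interpolation inequality $\|f\|_{C^k}\le C\|f\|_{C^0}^{1-k/l}\|f\|_{C^l}^{k/l}$ on unit cubes in the coordinates $s$, on which $\rho$ varies by a bounded factor. This yields
\[
\|w_S(z)\|_{\gamma_0+(\gamma_*-\gamma_0)k/l,\;k}\le CN^{E+\kappa k}\qquad(l>k).
\]
Taking $l$ large proves \eqref{eq:freq}.

\medskip
\emph{Step 5: a tame operator is almost a short sum.}
Let $T:\E_\gamma(Q)\to\E_{\gamma'}(Q')$ be tame with loss $r$, let $q=\dim Q$, and let $w$ have weight $\gamma_0<\gamma$. We claim that for every $M$ there is $M_1$, independent of $N$, such that
\begin{equation}\label{eq:sample}
(Tw)_S|_x=\sum_{y\in\mathcal Y}c_y(x)\,w_S|_y+O(N^{-M})\qquad\text{whenever }\rho(x)\ge N^{-M}.
\end{equation}
Here the error is measured entrywise, and the set $\mathcal Y\subset Q$ and the scalars $c_y(x)$ satisfy
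\[
|\mathcal Y|\le CN^{2q\kappa},\qquad \rho(y)\ge N^{-M_1},\qquad |c_y(x)|\le CN^{M_1}.
\]
It is essential that the exponent $2q\kappa$ does not depend on $M$.

The case $q=0$ is trivial. Otherwise we work in the coordinates $s$, with mesh $\ell=N^{-\kappa-1}$. Take a smooth partition of unity $\zeta_j(s)=\zeta(s/\ell-j)$, $j\in\mathbb Z^q$, with $\zeta$ supported in $[-1,1]^q$. Fix $l>r$ and $\Lambda>0$. Let $p_jf$ be the polynomial of degree less than $l$ in each variable that interpolates $f$ on $\ell(j+\{0,\ldots,l-1\}^q)$. Put
\[
\Pi f=\sum_{|\ell j|_\infty\le\Lambda\log N}\zeta_j\,p_jf=\sum_{y\in\mathcal Y}f(y)\varphi_y ,
\]
where $\mathcal Y$ is the set of nodes used. Then
\[
|\mathcal Y|\le C(\ell^{-1}\log N)^q\le CN^{2q\kappa},\qquad
\rho(y)\ge C^{-1}N^{-q\Lambda},\qquad \|\varphi_y\|_{\gamma,r}\le C\ell^{-r}.
\]

Fix $\gamma_1\in(\gamma_0,\gamma)$. Interpolation reproduces Taylor polynomials of degree less than $l$. Hence the terms $\zeta_j(f-p_jf)$, which have bounded overlap, contribute at most $C\ell^{\,l-r}\|f\|_{\gamma,l}$ to $\|f-\Pi f\|_{\gamma,r}$. The omitted terms $\zeta_jf$ are supported where $\rho\le CN^{-\Lambda}$, so they contribute at most $C\ell^{-r}N^{-\Lambda(\gamma-\gamma_1)}\|f\|_{\gamma_1,r}$. For $f=w_S(z)$, estimate \eqref{eq:freq} now gives
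\[
\|f-\Pi f\|_{\gamma,r}\le CN^{E+(\kappa+1)r}\bigl(N^{-l}+N^{-\Lambda(\gamma-\gamma_1)}\bigr).
\]
At the points $x$ in question, $|T\varphi(x)|\le CN^{M\gamma'}\|\varphi\|_{\gamma,r}$ for every $\varphi$. Choosing $l$ and $\Lambda$ large, we obtain \eqref{eq:sample} with $c_y(x)=T\varphi_y(x)$.

\medskip
\emph{Step 6: expressions are close to matrices of small rank.}
Put $d_0=2$ and $d_{j+1}=4Kd_j^2$. We claim that to every expression $w$ one can attach integers $\Delta,c\ge0$, \emph{depending only on its construction and not on $K$ or $\tau$}, with the following property.
\begin{quote}
Let $|S|\ge d_\Delta$ and $M>0$. At every $x$ with $\rho(x)\ge N^{-M}$, the matrix $w_S|_x$ differs entrywise by at most $CN^{-M}$ from a matrix of relative rank at most $CN^{c\kappa-K}$.
\end{quote}
For rule (i) take $\Delta=c=0$, because $w_S=0$ when $|S|\ge2$.

For rule (iii), apply the inductive hypothesis to each $w_S|_y$ in \eqref{eq:sample}, with $M+M_1+2q\kappa$ in place of $M$. By subadditivity the property holds for $Tw$, with the same $\Delta$ and with $c$ increased by $2q$.

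For rule (ii), let $\Delta-1$ and $c$ be the largest of the corresponding integers for $w^1,\ldots,w^l$. Consider one term of \eqref{eq:chain}. There are two cases.
\begin{itemize}
\item Some block $S_i$ has at least $d_{\Delta-1}$ elements. At $x$, the coefficient and the entries of the other factors have product at most $CN^{M_2}$ for some $M_2\ge0$, by \eqref{eq:freq}. Approximate the factor belonging to $S_i$ by the inductive hypothesis, with $M+M_2$ in place of $M$. The term changes by $O(N^{-M})$. Its relative rank becomes at most $CN^{c\kappa-K}$, since the other factors have relative rank at most $1$.
\item All blocks have fewer than $d_{\Delta-1}$ elements. Then there are $p\ge d_\Delta/d_{\Delta-1}=4Kd_{\Delta-1}$ blocks. By \eqref{eq:imbalance}, the term has relative rank at most $N^{-p/(4d_{\Delta-1})}\le N^{-K}$.
\end{itemize}
Summing over the terms proves the claim.

\medskip
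\emph{Step 7: choice of the parameters.}
Let $\Delta$ and $c$ be the integers attached to $\J$. The recursion gives $4Kd_\Delta=(8K)^{2^\Delta}$. Take $K=2^j$ and $\tau=2^\Delta(j+3)$, so that $d=(8K)^{2^\Delta}\ge d_\Delta$. Since $\kappa$ grows only linearly in $j$, we can fix $j$ so that $K\ge c\kappa+2$.

By \eqref{eq:variation} and Step 6 with $M=d+1$, the matrix $d\Phi(X)P$ differs entrywise by $O(N^{-d-1})$ from a matrix $R$ with $\rr R\le CN^{-2}$. Suppose that $d\Phi(X)\ne0$. The identity submatrix of Step 2 has size at most $N^d$. For large $N$ the corresponding submatrix of $R$ is therefore strictly diagonally dominant, hence invertible. Then $\rr R\ge N^{-3/2}$ by \eqref{eq:large}, which is a contradiction for large $N$.
\end{proof}

In all our applications the curves $v_i$ come from nested cutoff functions. Fix a smooth function $\vartheta$ equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Given a smooth $\chi:\Omega\to[0,1]$, put
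\begin{equation}\label{eq:cutoff}
\chi_i=\vartheta(n\chi-i+1),\qquad \Sigma_i=\{i-1\le n\chi\le i\},\qquad i=1,\ldots,n .
\end{equation}
Then $\|\chi_i\|_{C^k}\le C_kn^k$, and the compact sets $\Sigma_i$ cover $\Omega$. Near $\Sigma_i$ we have $\chi_j=1$ for $j<i$ and $\chi_j=0$ for $j>i$.

\subsection{Gauge Field Case}\label{sub:gauge}

Let $G$ be a connected matrix Lie group with Lie algebra $\g$, acting linearly on a finite-dimensional real space $V$. The fields are now the pairs $u=(B,\psi)$, where $B=\sum_iB_i\,dx_i$ is a $\g$-valued connection and $\psi$ is $V$-valued. Functionals in this subsection are defined on all such fields. A smooth map $g:\Omega\to G$ acts by
\begin{equation}\label{eq:gauge}
u^g=(g^{-1}Bg+g^{-1}dg,\ g^{-1}\psi).
\end{equation}
For a constant $h\in G$ we write $h\cdot u=(hBh^{-1},h\psi)$.

The \emph{fractional potential} is $A_i=I_iB_i$. For $g=e^p$ its variation to first order in $p$ is
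\begin{equation}\label{eq:potential}
\delta A_i=D_ip+I_i[B_i,p].
\end{equation}
For abelian $G$ this is the gauge transformation of \citet{Malinowska}. Since $A_i$ is an expression in $B$, formulas written in terms of $A$ are included in what follows.

\begin{definition}
A functional $\J$ is gauge invariant if $\J(u^g)=\J(u)$ for all $u$ and all $g=e^p$, where $p$ is a $\g$-valued test function.
\end{definition}

Invariance then holds for finite products of such maps. Let $G^{(\infty)}$ be the connected subgroup of $G$ with Lie algebra $\g^{(\infty)}$.

\begin{theorem}\label{th:decoupling}
Let $\J$ be gauge invariant and in finite terms. Let $u_1$ and $u_2$ be fields with disjoint supports, $u_2$ being a test function. Then
\[
\J(u_1+h\cdot u_2)=\J(u_1+u_2)\qquad\text{for all }h\in G^{(\infty)} .
\]
\end{theorem}

\begin{proof}
Put $\Phi(h)=\J(u_1+h\cdot u_2)$. Choose a test function $\chi$ with values in $[0,1]$, equal to $0$ near the support of $u_1$ and to $1$ near the support of $u_2$. With the cutoffs \eqref{eq:cutoff}, let
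\[
g=e^{t_1\chi_1Y_1}\cdots e^{t_n\chi_nY_n},\qquad h=e^{t_1Y_1}\cdots e^{t_nY_n}.
\]
Near $\Sigma_i$, the map $g$ is $e^{t_i\chi_iY_i}$ multiplied on the left by a constant matrix. Hence $g^{-1}dg=\sum_it_iY_i\,d\chi_i$ everywhere. Moreover, $g=1$ on the support of $u_1$ and $g=h$ on the support of $u_2$. Therefore
\[
(u_1+h\cdot u_2)^g=u_1+u_2+\sum_{i=1}^nt_i\,(Y_i\,d\chi_i,0).
\]
By invariance, \eqref{eq:product} and \eqref{eq:growth} hold with $u=u_1+u_2$ and $v_i(t)=t(Y_i\,d\chi_i,0)$. Theorem~\ref{th:key} gives $d\Phi(X)=0$ for $X\in\g^{(\infty)}$. Replacing $u_2$ by $h\cdot u_2$, we get $\frac d{dt}\Phi(e^{tX}h)=0$ for every $h\in G$. So $\Phi$ is constant on $G^{(\infty)}$.
\end{proof}

\begin{remark}
At $u=u_1+u_2$, the Noether identity tested on $p=\chi X$ reads
\[
\delta\J(u)[(X\,d\chi,0)]=d\Phi(X).
\]
The left side is the flux of the current $\delta\J/\delta B$ through the empty region between the two pieces. In a nonlocal theory this flux need not vanish. Theorem~\ref{th:decoupling} says that, for a theory in finite terms, it vanishes for all charges in $\g^{(\infty)}$.
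\end{remark}

For the converse we use parallel transport along the coordinate lines, in the manner of \citet{Mandelstam}. Given a representation of $G$, define $W_i$ and the covariant fractional integral $\mathcal I_i$ by
\begin{equation}\label{eq:covariant}
\partial_iW_i=W_iB_i,\qquad W_i|_{x_i=a_i}=1,\qquad \mathcal I_if=W_i^{-1}I_i(W_if),
\end{equation}
with $B_i$ acting in that representation. For $B=0$ we have $\mathcal I_i=I_i$.

\begin{lemma}\label{lem:solvable}
If $B$ is transformed by \eqref{eq:gauge} and $f$ is replaced by $g^{-1}f$, then $\mathcal I_if$ is replaced by $g^{-1}\mathcal I_if$. If the image of $\g$ in the representation is solvable, then $\mathcal I_i$ takes expressions of weight $0$ to expressions of weight $0$.
\end{lemma}

\begin{proof}
The transformed transport is $g(a_i,x')^{-1}W_ig$. Its first factor commutes with $I_i$, which proves the first assertion.

In the solvable case, Lie's theorem gives a complex basis in which $B_i=(b_{kl})$ is upper triangular. Then $W_i=(w_{kl})$ is upper triangular, with
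\[
w_{ll}=\exp\bigl({}_{a_i}I^1_{x_i}b_{ll}\bigr),\qquad
w_{kl}=w_{ll}\;{}_{a_i}I^1_{x_i}\Bigl(w_{ll}^{-1}\sum_{k\le j<l}w_{kj}b_{jl}\Bigr)\quad(k<l).
\]
By induction on $l-k$ and Lemma~\ref{lem:tame}, these are expressions of weight $0$. By Cramer's rule, so are the entries of $W_i^{-1}$.
\end{proof}

We can now give the fractional counterpart of Utiyama's theorem. Let $L(x,\psi,\xi_0,\ldots,\xi_m)$ be smooth on $\Omega\times V^{m+2}$ and invariant under the simultaneous action of $G$ on $\psi,\xi_0,\ldots,\xi_m$. Put
\[
\J_0(\psi)=\int_\Omega L(x,\psi,D_0\psi,\ldots,D_m\psi)\,dx .
\]
A \emph{gauging} of $\J_0$ is a gauge invariant functional $\J$ with $\J(0,\psi)=\J_0(\psi)$. Let $V_0$ be the span of the vectors $Xv$ with $X\in\g^{(\infty)}$ and $v\in V$. It is an invariant subspace, and $V/V_0$ is the largest quotient on which $\g$ acts through a solvable algebra.

\begin{theorem}\label{th:matter}
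The functional $\J_0$ has a gauging in finite terms if and only if, for every $i$ with $\alpha_i<1$, the Lagrangian depends on $\xi_i$ only through its class in $V/V_0$.
\end{theorem}

\begin{proof}
Suppose that the condition holds, and let $\bar\psi$ be the class of $\psi$ in $V/V_0$. For $\xi_i$ substitute $(\partial_i+B_i)\psi$ if $\alpha_i=1$, and $\mathcal I_i(\partial_i+B_i)\bar\psi$ if $\alpha_i<1$. By Lemma~\ref{lem:solvable} and the invariance of $L$, the result is a gauging in finite terms.

Conversely, suppose that such a gauging exists. Let $\psi$ and a scalar $f$ be test functions with disjoint supports. By Theorem~\ref{th:decoupling}, $\J_0(\psi+\eps f\,hv')$ is independent of $h\in G^{(\infty)}$ for each $v'\in V$. Differentiating in $\eps$ and $h$ gives
\begin{equation}\label{eq:EL}
\delta\J_0(\psi)[fv]=0\qquad\text{for }v\in V_0 .
\end{equation}

Fix $v\in V_0$, an index $i$ with $\alpha_i<1$, and $c\in(a_i,b_i)$. Let $\psi$ be supported in $\{x_i>c\}$ and $f$ in $\{x_i<c\}$. On $\{x_i\le c\}$, the field $\psi$ and all the $D_j\psi$ vanish. On $\{x_i>c\}$, the function $f$ and the $D_jf$ with $j\ne i$ vanish. Subtracting from \eqref{eq:EL} the same identity with $\psi=0$, we therefore obtain
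\[
\int_{x_i>c}R\,D_if\,dx=0,\qquad
R(x)=\Bigl(\frac{\partial L}{\partial\xi_i}(x,\psi,D_0\psi,\ldots,D_m\psi)-\frac{\partial L}{\partial\xi_i}(x,0,\ldots,0)\Bigr)v .
\]
Since $f$ is arbitrary, \eqref{eq:tail} shows that
\[
\int_c^{b_i}(x_i-y)^{-1-\alpha_i}R(x_i,x')\,dx_i=0\qquad\text{for }a_i<y<c\text{ and all }x' .
\]
Differentiate repeatedly in $y$ at a fixed point. The continuous function $(x_i-y)^{-1-\alpha_i}R$ is then orthogonal on $[c,b_i]$ to every polynomial in $(x_i-y)^{-1}$. By the Weierstrass theorem, $R=0$.

At an interior point $x$ with $x_i>c$, the values $\psi(x),D_0\psi(x),\ldots,D_m\psi(x)$ can be prescribed freely. First prescribe $\psi(x)$ and the derivatives of order one. Then, for each $j$ with $\alpha_j<1$, add a narrow bump centered slightly to the left of $x$ on the $j$-th coordinate line. This changes only $D_j\psi(x)$, and by \eqref{eq:tail} the change is arbitrary.

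Since $c$ is arbitrary, it follows that $(\partial L/\partial\xi_i)v$ everywhere equals its value at $(x,0,\ldots,0)$. The linear form $(\partial L/\partial\xi_i)(x,0,\ldots,0)$ is $G$-invariant, so it annihilates every $Xv'$, and in particular $V_0$. Hence $(\partial L/\partial\xi_i)v=0$ identically.
\end{proof}

We turn to the gauge field itself. Let $m\ge1$, and let $\g$ carry a nondegenerate invariant symmetric form $\langle\cdot,\cdot\rangle$. For $i\ne j$ put
\[
F^\alpha_{ij}=D_iA_j-D_jA_i=I_iI_j(\partial_iB_j-\partial_jB_i),
\]
and define
\begin{equation}\label{eq:maxwell}
\J_2(B)=\frac1{8\pi}\int_\Omega\Bigl(\sum_{j\ge1}\langle F^\alpha_{0j},F^\alpha_{0j}\rangle-\sum_{1\le i<j}\langle F^\alpha_{ij},F^\alpha_{ij}\rangle\Bigr)dx .
\end{equation}
For $m=3$ and $\g=\R$ this is the fractional electromagnetic action of \citet{Malinowska}.

\begin{theorem}\label{th:YM}
Suppose that $\alpha_i<1$ for at least one $i$. There is a gauge invariant functional $\J(B)$ in finite terms whose quadratic Taylor term at $B=0$ is $\J_2$ if and only if $\g$ is solvable.
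\end{theorem}

\begin{proof}
If $\g$ is solvable, replace $F^\alpha_{ij}$ in \eqref{eq:maxwell} by
\[
\mathcal I_i\mathcal I_j\bigl(\partial_iB_j-\partial_jB_i+[B_i,B_j]\bigr),
\]
and apply Lemma~\ref{lem:solvable} to the adjoint representation.

Conversely, let $\J$ exist, and let $B,\tilde B$ be test fields with disjoint supports. Differentiating the identity of Theorem~\ref{th:decoupling} gives $\delta^2\J(0)[B,[X,\tilde B]]=0$ for $X\in\g^{(\infty)}$. Since $[\g^{(\infty)},\g^{(\infty)}]=\g^{(\infty)}$, we have $\delta^2\J(0)[B,\tilde B]=0$ whenever $\tilde B$ takes values in $\g^{(\infty)}$.

If $\g$ is not solvable, choose $Y\in\g$ and $\tilde Y\in\g^{(\infty)}$ with $\langle Y,\tilde Y\rangle\ne0$. Fix $i$ with $\alpha_i<1$, and $j\ne i$. Take nonzero test functions $f(x_i)\ge0$, $\tilde f(x_i)\ge0$ and $\varphi(x')$, with the support of $\tilde f$ strictly to the left of that of $f$. Put
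\[
B=f\varphi\,Y\,dx_i,\qquad \tilde B=\tilde f\,(\partial_j\varphi)\,\tilde Y\,dx_j .
\]
Only the pair $\{i,j\}$ contributes to the mixed term of \eqref{eq:maxwell}. Hence $\delta^2\J(0)[B,\tilde B]$ is a nonzero multiple of
\[
\int (I_if)(D_i\tilde f)\,dx_i\cdot\int(D_j\varphi)^2dx' .
\]
The second factor is positive. The first is negative, because $I_if\ge0$ and, by \eqref{eq:tail}, $D_i\tilde f<0$ on the support of $I_if$. This is a contradiction.
\end{proof}

\begin{remark}
One might try to replace \eqref{eq:potential} by the simpler law $\delta A_j=D_jp+[A_j,p]$, $\delta\psi=-p\psi$. This removes the non-abelian part of the potential from the theory. Let $\alpha_i<1$, and take $p=fX$ and $\tilde p=\tilde fY$, where the support of $f$ lies in $\{x_i<c\}$ and that of $\tilde f$ in $\{x_i>c\}$. The commutator of the two variations shifts $A_i$ by $\pm\tilde f(D_if)[X,Y]$ and changes nothing else. By \eqref{eq:tail}, every test function has the form $\tilde fD_if$. So any smooth functional invariant under this law is unchanged when a $[\g,\g]$-valued test function is added to $A_i$.
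\end{remark}

\begin{remark}
Our theorems concern exact formulas whose variable is a connection. Formula \eqref{eq:covariant} gauges $\J_0$ and $\J_2$ for every group, and it is finite if the transports $W_i$ are taken as independent fields. What we have shown is that, in the non-solvable case, no finite formula in $B$ can take the place of these ordered exponentials.
\end{remark}

\subsection{Gravitational Field Case}\label{sub:gravity}

Let $m\ge2$, and let $\eta$ be a constant metric of any signature on $\R^{m+1}$. A field is now a symmetric covariant $2$-tensor $u$, which represents the metric $\eta+u$. A diffeomorphism $\phi$ acts by $u\mapsto\phi^*(\eta+u)-\eta$.

\begin{definition}
A functional $\J:\U\to\R$ is generally covariant if it is locally constant along the flow of every vector field with compact support in the interior of $\Omega$.
\end{definition}

\begin{theorem}\label{th:gravity}
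Let $\J:\U\to\R$ be generally covariant and in finite terms. Let $u_1,u_2$ have disjoint supports, with $u_2$ a test function and $u_1+u_2\in\U$. Then
\[
\J(u_1+h_*u_2)=\J(u_1+u_2)
\]
for all isometries $h$ of $\eta$ near the identity, translations included. If $0\in\U$, then in the interior of $\Omega\times\Omega$ the distribution kernel of $\delta^2\J(0)$ is constant off the diagonal.
\end{theorem}

\begin{proof}
Let $\h$ be the algebra of Killing fields of $\eta$, written as affine matrices. Since $m+1\ge3$, we have $[\h,\h]=\h$, and so $\h^{(\infty)}=\h$. Put $\Phi(h)=\J(u_1+h_*u_2)$, and choose $\chi$ as in the proof of Theorem~\ref{th:decoupling}. Let $\phi_i^t$ be the flow of $\chi_iY_i$, and put
\[
\phi=\phi_1^{t_1}\circ\cdots\circ\phi_n^{t_n},\qquad h=e^{t_1Y_1}\cdots e^{t_nY_n},\qquad v_i(t)=(\phi_i^t)^*\eta-\eta .
\]
Let the $t_j$ be small. Near $\Sigma_i$, the map $\phi$ is $\phi_i^{t_i}$ followed by an isometry, and $v_j(t_j)=0$ there for $j\ne i$. Also, $\phi$ is the identity near the support of $u_1$ and equals $h$ near the support of $u_2$. Hence
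\[
\phi^*(\eta+u_1+h_*u_2)-\eta=u_1+u_2+\sum_{i=1}^nv_i(t_i).
\]
This gives \eqref{eq:product}. The tensor $v_i'(0)$ is the Lie derivative of $\eta$ along $\chi_iY_i$, so \eqref{eq:growth} holds. By Theorem~\ref{th:key}, $d\Phi=0$ at the identity. Replacing $u_2$ by $h_*u_2$ shows that $\Phi$ is constant nearby.

Now apply this to $\eps_1u_1$ and $\eps_2u_2$, with $h$ a translation, and differentiate. We get $\delta^2\J(0)[u_1,\partial_iu_2]=0$ for all test fields with disjoint supports. Off the diagonal, the kernel therefore has zero gradient in its second argument, and by symmetry in its first. The complement of the diagonal is connected, so the kernel is constant there.
\end{proof}

\begin{remark}
In particular, the second variation cannot have the kernel of a fractional derivative or of a non-integer power of the Laplacian. A nonzero constant kernel does occur, for the square of the total volume.
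\end{remark}

\section{Examples}\label{sec:ex}

Consider first a scalar field $\psi$ with values in $\C^3$ and the Lagrangian density
\begin{equation}\label{eq:scalar}
L=|D_0\psi|^2-\sum_{i=1}^3|D_i\psi|^2-\mu^2|\psi|^2,
\end{equation}
where at least one $\alpha_i$ is less than $1$. It is invariant under constant transformations in $U(3)$.

For the subgroup $U(1)$ of phases, $A_i$ is imaginary and $W_i=\exp({}_{a_i}I_{x_i}^{\alpha_i}A_i)$. The gauging of Theorem~\ref{th:matter} replaces $D_i\psi$ by
\[
\exp\bigl(-{}_{a_i}I_{x_i}^{\alpha_i}A_i\bigr)\;D_i\Bigl(\exp\bigl({}_{a_i}I_{x_i}^{\alpha_i}A_i\bigr)\psi\Bigr).
\]
Adding \eqref{eq:maxwell}, we obtain an action in finite terms that is exactly invariant under $\psi\mapsto e^{-p}\psi$, $A_i\mapsto A_i+D_ip$. The term of first order in $A$ is the commutator $[D_i,{}_{a_i}I_{x_i}^{\alpha_i}A_i]\psi$, which is the form of coupling found by \citet{Herrmann}.

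For the color subgroup $SU(3)$ we have $\g^{(\infty)}=\g$ and $V_0=\C^3$. By Theorem~\ref{th:matter}, \eqref{eq:scalar} has no gauging in finite terms. By Theorem~\ref{th:YM}, the action \eqref{eq:maxwell} of eight fractional gluons has no invariant completion in finite terms. Both statements hold however close the orders $\alpha_i$ are to $1$.

Our second example concerns differential equations. \citet{Liouville} showed that linear equations of second order cannot in general be solved by quadratures. Fractional integrals solve some of those equations, as the hypergeometric case shows, but they give no general formula.

\begin{theorem}
For $u\in C^\infty([0,1])$, let $y$ solve $y''+uy=0$ with $y(0)=0$ and $y'(0)=1$. The functional $u\mapsto y(1)$ is not in finite terms on any neighborhood of $u=0$.
\end{theorem}

\begin{proof}
Let $\h=\mathfrak{sl}_2(\R)$ act on the line by the vector fields of M\"obius transformations. Choose $\chi$ equal to $0$ near $0$ and to $1$ near $1$, and extend it by these constants. Define $\phi_i^t$, $\phi$ and $h=(h_{kl})$ as in the proof of Theorem~\ref{th:gravity}; the flows exist near $[0,1]$ for small times.

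The Schwarzian derivative $\mathcal S\phi=\phi'''/\phi'-\frac32(\phi''/\phi')^2$ vanishes on M\"obius maps, and it is unchanged when $\phi$ is followed by one. Hence
\[
\tfrac12\mathcal S\phi=\sum_{i=1}^nv_i(t_i),\qquad v_i(t)=\tfrac12\mathcal S\phi_i^t,\qquad v_i'(0)=\tfrac12\,\partial_x^3(\chi_iY_i),
\]
and \eqref{eq:growth} holds. The function $y=\phi/\sqrt{\phi'}$ solves $y''+\frac12(\mathcal S\phi)y=0$. It equals $x$ near $0$, and $h_{11}x+h_{12}$ near $1$. Thus \eqref{eq:product} holds at $u=0$ with $\Phi(h)=h_{11}+h_{12}$. Since $d\Phi\ne0$ and $\h^{(\infty)}=\h$, the assertion follows from Theorem~\ref{th:key}.
\end{proof}

\end{document}
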